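# Convergence of a conditional expectation estimator using one compactness argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed conditional expectation can be estimated from a regularized linear inverse problem built out of kernel integral operators. Das stated two convergence claims for this estimator, one in $L^2$ and one in a reproducing kernel Hilbert space (RKHS). As printed, both are false, already on a two-point space. This paper proves both after restoring the conditions that the original argument uses tacitly, chiefly injectivity of the Markov operator and solvability of the equation. The proof is one short lemma, based on the Arzelà–Ascoli theorem and the Cauchy–Schwarz inequality. Injectivity cannot be dropped. For a fully supported marginal, solvability is exactly the condition under which the claims hold for all injective Markov kernels. The same lemma gives RKHS convergence without the solvability condition once two limits are interchanged.

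*MSC 2020 classification:* 46E22, 47A52, 62G05

*Keywords:* Markov kernel, conditional expectation, Tikhonov regularization, RKHS

## 1 Introduction

When a measurement depends on an observed state and on a hidden random input, one usually wants its average over that input. Das [1] estimates a smoothed version of this average by regularized least squares. We study the main theorem of that paper, in its arXiv text, and keep its setting.

**Assumption 1.** $X$ is a compact metric space, $Y$ is a topological space, and $\mu$ is a Borel probability measure on $X\times Y$, with marginal $\mu_X$ on $X$.

**Assumption 2.** The function $f:X\times Y\to\mathbb R$ is continuous and $\mu$-integrable.

The average in question is the conditional expectation of $f$ given the first coordinate,
$$\bar f=\mathbb E^\mu f\in L^1(\mu_X).\tag{1}$$
Its estimator depends on an approximation $\alpha$ of $\mu$, an approximation $\nu$ of $\mu_X$, and a regularization parameter $\epsilon$.

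**Challenges.** A convergence proof meets three difficulties.

1. *Injectivity.* The unknown is seen only through a Markov operator. In [1, §6.2] this operator is said to be injective because it is Markov, but the constant kernel shows otherwise.
2. *Solvability.* The argument in [1, §3] applies the inverse of a compact operator to the data, and passes to a limit under that inverse. The stated assumptions justify neither step.
3. *Moving spaces.* The domain and the codomain of the inverse problem change with $\nu$ and $\alpha$, and no rate of convergence is assumed.

The first two are defects of the statement, as the counterexamples in Section 5 show. So the theorem cannot be proved literally as printed. We prove its two conclusions with the missing conditions supplied (Theorem 1), and show that our solvability condition cannot be weakened (Theorem 2).

**Related work.** The only earlier argument for this theorem known to us is that of [1], whose algorithm is reused in [2]. It factors the estimator into a chain of operators and takes a singular value decomposition. It then invokes outside results on the spectral convergence of empirical integral operators and of RKHS expansions. None of these steps is needed here.

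Our starting point is classical. Comparing a regularized solution with a competitor, and then using compactness and injectivity, is the method of Tikhonov [3]. Vapnik [4, Ch. 7] developed it for statistical problems; see also De Vito et al. [5]. The closest recent work is by Lê [6], who applies the method to a different estimator of conditional expectations. There the spaces are fixed, and the error in the operator must be small relative to the square root of the regularization parameter. We deal with moving spaces by working in $C(X)$, as von Luxburg, Belkin and Bousquet [7] do for spectral clustering. Our passage from $L^2$ to the RKHS norm uses a duality familiar from kernel interpolation [8].

The negative results also have precedents. Bakushinskii [9] showed that the regularization parameter of an ill-posed problem cannot in general ignore the noise level. Seidman [10] showed that least-squares projections can diverge; see also Kindermann [11].

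**Outline.** Section 2 defines the estimator and states the results. Section 3, with the few lines of Section 6.1, is the entire convergence proof. Section 4 treats sampled data, and Section 5 gives examples. The remainder of Section 6 serves only to prove sharpness.

## 2 The technique

For a probability measure $\beta$ on $X$, we write $\|\cdot\|_\beta$ and $\langle\cdot,\cdot\rangle_\beta$ for the norm and inner product of $L^2(\beta)$.

**Kernels.** A kernel is a continuous function $c:X\times X\to\mathbb R$. If $\sigma$ is a signed measure with total variation $\|\sigma\|$, then
$$\Big|\int c(x,\cdot)\,d\sigma-\int c(z,\cdot)\,d\sigma\Big|\le\|\sigma\|\,\|c(x,\cdot)-c(z,\cdot)\|_\infty.\tag{2}$$
So a kernel maps a bounded set of measures to a bounded, equicontinuous set of functions.

**Kernel smoothing.** Fix $\delta>0$ and put $w(x,x')=\exp(-\operatorname{dist}(x,x')^2/\delta)$. The smoothing operator is $G^\beta_\delta\phi(x)=\int w(x,\cdot)\phi\,d\beta\big/\int w(x,\cdot)\,d\beta$. For a probability measure $\alpha$ on $X\times Y$ with $f\in L^1(\alpha)$, set
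$$g_\alpha(x):=(G_\delta^{\alpha_X}\mathbb E^\alpha f)(x)=\frac{\int w(x,x')f(x',y)\,d\alpha(x',y)}{\int w(x,x')\,d\alpha_X(x')}.\tag{3}$$
The function to be estimated is $g_\mu=G^{\mu_X}_\delta\bar f$.

**Approximations of measures.** Measures on $X$ converge in the weak sense. We write $\alpha\to\mu$ when the integrals of $|f|$, $\eta$ and $\eta f$ converge for all $\eta\in C(X)$. Countably many $\eta$ suffice, so this convergence comes from a pseudometric and can be tested on sequences.

For bounded $f$, weak convergence implies $\alpha\to\mu$. For unbounded $f$, truncation shows that it does so provided $\int|f|\,d\alpha\to\int|f|\,d\mu$. Some such control of the tails is unavoidable (Section 5.1).

**Assumption 3.** The probability measure $\nu$ on $X$ satisfies $\nu\ll\alpha_X$, and $d\nu/d\alpha_X$ has a positive lower bound $\alpha_X$-a.e.

**Assumption 4.** The kernel $k$ is symmetric and strictly positive definite. The kernel $p$ is Markov, that is, $p\ge0$ and $\int p(x,\cdot)\,d\mu_X=1$ for all $x$.

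Their integral operators are $K^\beta\phi(x)=\int k(x,\cdot)\phi\,d\beta$ and $P^\beta\phi(x)=\int p(x,\cdot)\phi\,d\beta$.

**RKHS.** Let $\mathcal H\subset C(X)$ be the RKHS of $k$. For $\phi\in L^2(\beta)$ we have $K^\beta\phi\in\mathcal H$ and
$$\langle v,K^\beta\phi\rangle_{\mathcal H}=\langle v,\phi\rangle_\beta,\qquad v\in\mathcal H.\tag{4}$$
Indeed, the right side is a bounded functional of $v$, and taking $v=k(\cdot,x)$ identifies its Riesz representative. Put $\mathcal H_\beta=K^\beta L^2(\beta)$.

**Assumption 5.** $g_\mu\in\mathcal H_{\mu_X}$.

**The estimator.** The inverse problem of [1] is
$$P^{\alpha_X}K^\nu\phi=Q^\alpha_\delta f,\qquad\text{where } Q^\alpha_\delta f=P^{\alpha_X}g_\alpha.\tag{5}$$
Let $A=P^{\alpha_X}K^\nu:L^2(\nu)\to L^2(\alpha_X)$. The regularized solution $\phi_{\alpha,\nu,\epsilon}=(A^*A+\epsilon)^{-1}A^*Q^\alpha_\delta f$ is the minimizer of
$$J(\phi)=\|P^{\alpha_X}(K^\nu\phi-g_\alpha)\|_{\alpha_X}^2+\epsilon\|\phi\|_\nu^2.\tag{6}$$
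The estimator is $u_{\alpha,\nu,\epsilon}=K^\nu\phi_{\alpha,\nu,\epsilon}$.

**The missing conditions.** Call $p$ *injective for* $\beta$ if every $v\in C(X)$ with $\|P^\beta v\|_\beta=0$ vanishes on $\operatorname{supp}\beta$. Solvability is measured by
$$r(\alpha,\nu)=\inf\{\|\psi\|_\nu:\ K^\nu\psi=g_\alpha\ \ \alpha_X\text{-a.e.}\},\qquad\inf\emptyset=\infty.\tag{7}$$
Under Assumption 3, this is the norm of the vector $(\tilde K^\nu)^{-1}\iota_\nu\mathbb E^{\alpha,\delta}f$ whose existence is presumed throughout [1, §3].

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $(\alpha,\nu)$ range over any prescribed family of pairs.*

*(i) Suppose that for each pair $\nu\ll\alpha_X$, $p$ is injective for $\alpha_X$, and $r(\alpha,\nu)<\infty$. Then*
$$\lim_{\alpha\to\mu}\ \lim_{\epsilon\to0^+}\|u_{\alpha,\nu,\epsilon}-g_\alpha\|_\nu=0.\tag{8}$$

*For (ii) and (iii), let Assumption 5 hold and let $p$ be injective for $\mu_X$.*

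*(ii) If each $\nu$ is carried by $\operatorname{supp}\mu_X$ and satisfies $\limsup_{\alpha\to\mu}r(\alpha,\nu)<\infty$, then*
$$\lim_{\nu\to\mu_X}\ \lim_{\alpha\to\mu,\ \epsilon\to0^+}\|u_{\alpha,\nu,\epsilon}-g_\mu\|_{\mathcal H}=0.\tag{9}$$

*(iii) With no condition on the pairs,*
$$\lim_{\epsilon\to0^+}\ \limsup_{\alpha\to\mu,\ \nu\to\mu_X}\|u_{\alpha,\nu,\epsilon}-g_\mu\|_{\mathcal H}=0.\tag{10}$$

The proof is in Section 3.

**Remark.** Equations (8) and (9) are the two claims of [1], including the joint limit with no relation between $\alpha$ and $\epsilon$. The support condition in (ii) is also used in [1, §3], and [1, §6.4] takes $\operatorname{supp}\mu_X=X$. The lower bound in Assumption 3 is not needed.

**Remark.** The target in (8) is written $G^{\alpha_X}_\delta\bar f$ in [1], where $\bar f$ is identified with $\mathbb E^\alpha f$ in this expression. One may instead use $g_\mu$, or $G_\delta^{\alpha_X}\bar f$ for a continuous version of (1) if there is one. By Lemma 1 below, the differences between these targets tend to zero uniformly, so (8) holds for each.

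**Remark.** For $X\subset\mathbb R^d$, the normalized Gaussian $p(x,x')=w(x,x')/\int w(x,\cdot)\,d\mu_X$ is injective for every $\beta$. Indeed, $\|P^\beta v\|_\beta=0$ gives $\iint w(x,x')v(x)v(x')\,d\beta\,d\beta=0$. This integral is a positive multiple of $\int|\widehat{v\beta}(\xi)|^2e^{-\delta|\xi|^2/4}\,d\xi$, so $v\beta=0$.

Under Assumption 3 the conditions on $r$ are automatic when $\nu$ has finite support, since $K^\nu$ is then invertible on $L^2(\nu)$. In particular they hold when $X$ is finite. When $X$ is infinite, they are forced.

**Theorem 2.** *Let $X,\mu,f,k$ be as in Assumptions 1, 2 and 4, with $X$ infinite and $\operatorname{supp}\mu_X=X$. Let $\alpha_n\to\mu$, and let each pair $(\alpha_n,\nu)$ satisfy Assumption 3. There is a Markov kernel $p$, injective for every measure of full support, such that:*

*(i) for each $n$ with $r(\alpha_n,\nu)=\infty$, we have $\limsup_{\epsilon\to0^+}\|u_{\alpha_n,\nu,\epsilon}\|_\nu=\infty$;*

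*(ii) if $r(\alpha_n,\nu)\to\infty$, then $\limsup_{n\to\infty,\,\epsilon\to0^+}\|u_{\alpha_n,\nu,\epsilon}\|_{\mathcal H}=\infty$.*

The proof is in Section 6.3. Thus, in this setting, the conditions on $r$ in Theorem 1 are necessary and sufficient for the inner limits in (8) and (9) to vanish for all injective $p$.

## 3 A closer look at Theorem 1

We need one routine fact about weak convergence, proved in Section 6.1.

**Lemma 1.** *Let $\beta_n\to\beta$ be probability measures on $X$, and let $v_n\to v$ in $C(X)$. Then $\|v_n\|_{\beta_n}\to\|v\|_\beta$, and $K^{\beta_n}v_n\to K^\beta v$ and $P^{\beta_n}v_n\to P^\beta v$ uniformly. If $\alpha_n\to\alpha$, then $g_{\alpha_n}\to g_\alpha$ uniformly.*

The next lemma says that the estimator converges as soon as some bounded competitor fits the data to within $O(\sqrt\epsilon)$.

**Lemma 2.** *Let $\alpha_n\to\alpha$, with marginals $\beta_n$ and $\beta$, and let $p$ be injective for $\beta$. Let $\epsilon_n\to0^+$, and let $\nu_n$ be probability measures on $X$. Suppose there are $\psi_n\in L^2(\nu_n)$ with*
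$$\|\psi_n\|_{\nu_n}=O(1),\qquad\|K^{\nu_n}\psi_n-g_{\alpha_n}\|_{\beta_n}=O(\sqrt{\epsilon_n}).\tag{11}$$
*Then $u_n=u_{\alpha_n,\nu_n,\epsilon_n}$ converges to $g_\alpha$ uniformly on $\operatorname{supp}\beta$. If also $g_\alpha\in\mathcal H_\beta$, and $\nu_n$ converges to a measure $\nu$ carried by $\operatorname{supp}\beta$, then $u_n\to g_\alpha$ in $\mathcal H$.*

*Proof.* Let $\phi_n$ be the minimizer of (6). By (11), $J(\phi_n)\le J(\psi_n)=O(\epsilon_n)$. Hence
$$\|\phi_n\|_{\nu_n}=O(1),\qquad\|P^{\beta_n}(u_n-g_{\alpha_n})\|_{\beta_n}\to0.\tag{12}$$

By the first bound and (2), the errors $d_n=u_n-g_\alpha$ are bounded and equicontinuous. By Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to some $d\in C(X)$. It suffices to prove the conclusions along the latter. Lemma 1 and the second part of (12) give $\|P^\beta d\|_\beta=0$. So $d=0$ on $\operatorname{supp}\beta$, which is the first conclusion.

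For the second, write $g_\alpha=K^\beta h$, so that $d_n=K^{\nu_n}\phi_n-K^\beta h$. By (4),
$$\|d_n\|_{\mathcal H}^2=\langle d_n,\phi_n\rangle_{\nu_n}-\langle d_n,h\rangle_\beta\le\|d_n\|_{\nu_n}\|\phi_n\|_{\nu_n}+\|d_n\|_\beta\|h\|_\beta.$$
The right side tends to zero, because $\|d_n\|_{\nu_n}\to\|d\|_\nu=0$ and $\|d_n\|_\beta\to\|d\|_\beta=0$. ∎

Each part of Theorem 1 is now a choice of competitor.

**Proof of (8).** Keep $\alpha$ and $\nu$ fixed, and take for every $\psi_n$ one solution $\psi$ from (7). By Lemma 2, $u_{\alpha,\nu,\epsilon}\to g_\alpha$ uniformly on $\operatorname{supp}\alpha_X$, which carries $\nu$. So the inner limit is already zero.

**Proof of (9).** Keep $\nu$ fixed, and take any sequences $\alpha_n\to\mu$ and $\epsilon_n\to0^+$. For large $n$, (7) provides $\psi_n$ of bounded norm for which the second norm in (11) is zero. By Lemma 2 the inner limit is again zero.

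**Proof of (10).** Write $g_\mu=K^{\mu_X}h$. For each $\epsilon\le1$ choose $h_\epsilon\in C(X)$ with $\|h_\epsilon-h\|_{\mu_X}<\sqrt\epsilon$. By Lemma 1, all pairs $(\alpha,\nu)$ in some neighbourhood of $(\mu,\mu_X)$, depending on $\epsilon$, satisfy
$$\|h_\epsilon\|_\nu<\|h\|_{\mu_X}+1,\qquad\|K^\nu h_\epsilon-g_\alpha\|_\infty<\|k\|_\infty\sqrt\epsilon.$$
If (10) failed, we could choose $\epsilon_n\to0^+$ and pairs $(\alpha_n,\nu_n)\to(\mu,\mu_X)$ in these neighbourhoods, with errors bounded away from zero. Lemma 2 with $\psi_n=h_{\epsilon_n}$ rules this out. Theorem 1 is proved. ∎

## 4 Numerical implementation

For data $(x_n,y_n)\in X\times Y$, put $\alpha_N=\frac1N\sum_{n\le N}\delta_{(x_n,y_n)}$ and $\nu_M=\frac1M\sum_{m\le M}\delta_{x_m}$.

**Assumption 6.** The data are equidistributed, in the sense that $\alpha_N\to\mu$.

This holds almost surely for independent or stationary ergodic samples with law $\mu$.

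Form the $N\times N$ matrix $\mathbf P=(p(x_i,x_j)/N)$, the $N\times M$ matrix $\mathbf K=(k(x_i,x_m))$, and the vector $\mathbf f=(f(x_i,y_i))$. Let $\mathbf G$ be the row normalization of $(w(x_i,x_j))$. Then $u_{\alpha_N,\nu_M,\epsilon}=\sum_{m\le M}a_mk(\cdot,x_m)$, where $a$ minimizes
$$|\mathbf{PK}a-\mathbf{PGf}|^2+\epsilon MN|a|^2.$$
Up to the scaling of $\epsilon$, this is the algorithm of [1, §4]. A proper subsample generally violates the lower bound in Assumption 3, so we treat this case separately.

**Theorem 3.** *Let Assumptions 1, 2, 4, 5 and 6 hold.*

*(i) If $p$ is injective for $\mu_X$, then*
$$\lim_{\epsilon\to0^+}\ \limsup_{M,N\to\infty}\|u_{\alpha_N,\nu_M,\epsilon}-g_\mu\|_{\mathcal H}=0.$$

*(ii) Suppose $X$ is infinite, $\operatorname{supp}\mu_X=X$, and $g_\mu$ is not a finite linear combination of sections $k(\cdot,x)$. Then for some Markov kernel $p$ that is injective for $\mu_X$,*
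$$\limsup_{M\to\infty}\ \lim_{N\to\infty,\ \epsilon\to0^+}\|u_{\alpha_N,\nu_M,\epsilon}-g_\mu\|_{\mathcal H}=\infty.$$

Part (i) is a case of (10), and part (ii) is proved in Section 6.4. So the algorithm is consistent, but not always in the order of limits given in [1, §4].

## 5 Examples

### 5.1 Two points, and one point

Let $X=\{-1,1\}\subset\mathbb R$, let $Y$ be a point, let $\mu$ be uniform, and let $f(x)=x$. Take for $k$ the identity matrix, and take $p\equiv1$. Assumptions 1–5 hold whenever $\alpha$ and $\nu$ charge both points. We have $g_\mu(x)=cx$ with $c=\tanh(2/\delta)>0$.

Put $a(x)=\alpha_X\{x\}$ and $b=\int g_\alpha\,d\alpha_X$. Then $J(\phi)=(\langle\phi,a\rangle_\nu-b)^2+\epsilon\|\phi\|_\nu^2$, so
$$\phi_{\alpha,\nu,\epsilon}=\frac{b\,a}{\|a\|_\nu^2+\epsilon}.$$
As $\alpha\to\mu$ we have $a\to1/2$ and $b\to0$, so the estimator tends to zero uniformly in $\nu$ and $\epsilon$. The left sides of (8) and (9) are therefore $c$ and $\sqrt2\,c$. Both claims fail without injectivity.

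To see why tails matter, let $X$ be a point, $Y=\mathbb R$, $f=y$ and $k=p=1$. The measures $\alpha_n=(1-\frac1n)\delta_0+\frac1n\delta_n$ converge weakly to $\mu=\delta_0$. Yet $u_{\alpha_n,\nu,\epsilon}=1/(1+\epsilon)$, while $g_\mu=0$.

### 5.2 The circle

Let $X\subset\mathbb R^2$ be the unit circle, with uniform measure $\lambda$. Let $p$ be the normalized Gaussian, which is injective and is the usual choice in [1].

**Failure of the joint limit.** We have $G^\lambda_\delta\cos n\theta=\gamma_n\cos n\theta$, where the $\gamma_n\le1$ decay rapidly. They are positive, as the power series of $e^{(2/\delta)\cos\theta}$ shows. So
$$k(\theta,\theta')=\sum_{n\in\mathbb Z}\gamma_{|n|}^4e^{in(\theta-\theta')}$$
satisfies Assumption 4. Take $Y=[-1,1]$, $f=y$ and $\mu=\lambda\times\delta_0$, so that $g_\mu=0$.

For $n\ge1$, let $\alpha_n$ be the image of $\lambda$ under $\theta\mapsto(\theta,\sqrt{\gamma_n}\cos n\theta)$. Then $\alpha_n\to\mu$, and by (4),
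$$g_{\alpha_n}=\gamma_n^{3/2}\cos n\theta=K^\lambda\big(\gamma_n^{-5/2}\cos n\theta\big),\qquad\|g_{\alpha_n}\|_{\mathcal H}^2=\frac1{2\gamma_n}\to\infty.$$
Let $\nu$ have any positive continuous density. Assumptions 1–5 hold, and $r(\alpha_n,\nu)<\infty$. For fixed $n$, Lemma 2 gives $u_{\alpha_n,\nu,\epsilon}\to g_{\alpha_n}$ in $\mathcal H$ as $\epsilon\to0^+$. So the norm in (9) is unbounded in the joint limit, for every such $\nu$.

With $f\equiv1$ instead, we get an instance of Theorem 3(ii). Here $g_\mu=1=K^\lambda1$. If this were a finite combination of sections, some finitely supported measure would have the Fourier coefficients of $\lambda$, which is impossible.

**Validity of the joint limit.** Now take $k(\theta,\theta')=\sum_{n\in\mathbb Z}(1+n^2)^{-1}e^{in(\theta-\theta')}$, so that $K^\lambda(g-g'')=g$ for smooth $g$. Let $Y,f,\mu$ be as in Assumptions 1 and 2. Suppose that $\mu_X$ and each $\nu$ dominate a positive multiple of $\lambda$.

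The function $\psi=(g_\alpha-g_\alpha'')\,d\lambda/d\nu$ solves $K^\nu\psi=g_\alpha$. Differentiating (3) gives $r(\alpha,\nu)\le C_{\nu,\delta}\int|f|\,d\alpha$. The same formula with $(\alpha,\nu)=(\mu,\mu_X)$ gives Assumption 5. So the added conditions of Theorem 1 hold here for every $f$.

### 5.3 Conclusions

1. *Mechanism.* Minimality bounds the coefficients, the kernel turns this bound into compactness, and injectivity identifies the limit. Identity (4) then supplies the RKHS norm.
2. *Order of limits.* Bounded solvability makes $\alpha$ and $\epsilon$ independent, because the competitor has no residual. Otherwise one should send $\epsilon$ to zero last, as in (10).
3. *Scope.* Theorems 2 and 3(ii) concern claims made for all injective $p$. A particular pair $(k,p)$ may need less, as happens for oversmoothing penalties in Hilbert scales [12]. We do not classify such pairs, and we obtain no rates.

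## 6 Appendix

### 6.1 Proof of Lemma 1

Let $\sigma_n\to\sigma$ weakly, with bounded total variations, and let $c$ be a kernel. The functions $x\mapsto\int c(x,\cdot)\,d\sigma_n$ converge pointwise and are equicontinuous by (2). So they converge uniformly.

Taking $\sigma_n=v_n\beta_n$ with $c=k$ or $p$, and $\sigma_n=v_n^2\beta_n$ with $c=1$, gives the first three claims. For the last, take $c=w$ and the marginals of $f\alpha_n$ and of $\alpha_n$. The denominators in (3) are at least $\min w>0$. ∎

### 6.2 Generic Markov kernels

From here on $X$ is infinite. The Markov kernels form a complete metric space $\mathcal M$ under the supremum norm. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal M$. By Baire's theorem, countably many generic properties are satisfied by a common kernel.

Let $V(p)$ be the linear span of the sections $p(x,\cdot)$. If $\beta$ has full support, continuity of $P^\beta v$ gives
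$$\|P^\beta v\|_\beta=0\iff\langle v,e\rangle_\beta=0\ \text{ for all }e\in V(p).\tag{13}$$

**Lemma 3.** *Let $\beta$ have full support, and let $U\subset\mathcal M$ be open and nonempty. There is a finite-dimensional space $E\subset C(X)$, on which $K^\beta$ is injective, such that every finite-dimensional space $F$ with $E\subseteq F\subset C(X)$ equals $V(p)$ for some $p\in U$. Moreover, a generic $p$ is injective for all measures of full support.*

*Proof.* Take $q\in U$. Choose a minimal finite cover of $X$ by small open balls, a subordinate partition of unity $a_1,\dots,a_m$, and points $x_i$ lying in the $i$-th ball only. Evaluation at these points shows that the $a_i$ are linearly independent. Put $e_i=q(x_i,\cdot)$. If the balls are small enough, then $p_0(x,x')=\sum_ia_i(x)e_i(x')$ lies in $U$.

We next perturb the $e_i$. Since $\beta$ has full support, the uniform closure of $K^\beta C(X)$ contains all sections of $k$. These are linearly independent, so $K^\beta C(X)$ is infinite-dimensional. Also, the strictly positive continuous $\mu_X$-probability densities span $C(X)$.

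So for $i=1,\dots,m$ in turn, we can choose such a density $\rho$ with $K^\beta\rho$ outside the span of $K^\beta e_1,\dots,K^\beta e_{i-1}$. The image of $(1-t)e_i+t\rho$ lies in that span for at most one $t$. Replace $e_i$ by this function, for a small $t>0$ other than that value. Then $p_0$ stays in $U$ and becomes strictly positive, and the $K^\beta e_i$ are independent. Let $E$ be the span of the $e_i$.

Given $F$, extend the $e_i$ to a basis $e_1,\dots,e_l$ of $F$. Subtracting multiples of $e_1$, arrange that $\int e_i\,d\mu_X=0$ for $i>m$. Extend the $a_i$ to an independent family $a_1,\dots,a_l$ in $C(X)$. For small $s>0$, the kernel
$$p(x,x')=p_0(x,x')+s\sum_{i>m}a_i(x)e_i(x')$$
is Markov and lies in $U$. The vectors $(a_i(x))_{i\le l}$ span $\mathbb R^l$, so $V(p)=F$.

Finally, for $e\in C(X)$ and $j\ge1$, the set $\{p:\operatorname{dist}(e,V(p))<1/j\}$ is open. It is dense by what we have just proved. Since $C(X)$ is separable, $V(p)$ is generically dense in $C(X)$, and (13) gives injectivity. ∎

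### 6.3 Proof of Theorem 2

**Lemma 4.** *Let $\alpha_n\to\alpha$, and suppose that their marginals $\beta_n,\beta$ and the measure $\nu$ have full support. If $r(\alpha_n,\nu)\to\infty$, infinite values being allowed, then for generic $p$,*
$$\limsup_{n\to\infty,\ \epsilon\to0^+}\|u_{\alpha_n,\nu,\epsilon}-g_{\alpha_n}\|_{\beta_n}=\infty.$$

*Proof.* Write $g_n=g_{\alpha_n}$. Let $O_j$ be the set of $p$ for which this norm exceeds $j$ for some $n>j$ and some $\epsilon<1/j$. For fixed $n$ and $\epsilon$ the estimator depends continuously on $p$, so $O_j$ is open. We must show that it meets every nonempty open set $U$. Take $E$ from Lemma 3, with basis $e_1,\dots,e_m$. Choose $e_0\in C(X)$ with $\|e_0\|_\infty\le1$ such that $K^\beta e_0,\dots,K^\beta e_m$ are independent.

By Fubini's theorem, $\langle K^\nu\phi,z\rangle_{\beta_n}=\langle\phi,K^{\beta_n}z\rangle_\nu$. Suppose that $|\langle g_n,z\rangle_{\beta_n}|\le C\|K^{\beta_n}z\|_\nu$ for all $z\in C(X)$. The Riesz theorem then gives $\psi$ with $\|\psi\|_\nu\le C$ and $\langle g_n,z\rangle_{\beta_n}=\langle K^\nu\psi,z\rangle_{\beta_n}$ for all $z$. Hence $r(\alpha_n,\nu)\le C$. Since $r(\alpha_n,\nu)\to\infty$, for large $n$ there are therefore $z_n\in C(X)$ with
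$$\langle g_n,z_n\rangle_{\beta_n}=j+1,\qquad\|K^{\beta_n}z_n\|_\nu\to0.$$

Choose $p_n\in U$ with $V(p_n)=E+\mathbb R(e_0+z_n)$. By (13), equation (5) for this kernel is equivalent to
$$\langle\phi,K^{\beta_n}e\rangle_\nu=\langle g_n,e\rangle_{\beta_n},\qquad e\in\{e_0+z_n,e_1,\dots,e_m\}.$$
These $m+1$ vectors $K^{\beta_n}e$ converge in $L^2(\nu)$ to independent vectors, and the right sides are bounded. So for large $n$ the system is solvable, and its solutions $\phi_n$ of least norm are bounded in $n$. The first equation reads
$$\langle K^\nu\phi_n-g_n,e_0\rangle_{\beta_n}=j+1-\langle\phi_n,K^{\beta_n}z_n\rangle_\nu\longrightarrow j+1.$$
Fix $n>j$ with $\|K^\nu\phi_n-g_n\|_{\beta_n}>j$. The operator $A$ for $p_n$ has finite rank, so the regularized solutions tend to $\phi_n$ as $\epsilon\to0^+$. Hence $p_n\in O_j\cap U$. ∎

In Theorem 2, the marginals $\beta_n$ of $\alpha_n$ are equivalent to $\nu$ and converge to $\mu_X$. So $\operatorname{supp}\nu$ carries $\mu_X$, and all these measures have full support.

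For (i), apply Lemma 4 to the constant sequence equal to $\alpha_n$, and use the bound $\|\cdot\|_{\beta_n}\le C_n\|\cdot\|_\nu$ from Assumption 3. For (ii), apply it to the whole sequence. The $g_{\alpha_n}$ are uniformly bounded, and $\|\cdot\|_{\beta_n}\le\|k\|_\infty^{1/2}\|\cdot\|_{\mathcal H}$.

Together with injectivity from Lemma 3, these are countably many generic properties. So one kernel has them all. ∎

### 6.4 Proof of Theorem 3(ii)

Write $g=g_\mu$, $P=P^{\mu_X}$ and $H_M=\mathcal H_{\nu_M}$. When $P$ is injective on $H_M$, let $v_M$ be the minimizer of $\|P(v-g)\|_{\mu_X}$ over $v\in H_M$.

For fixed $M$, the normal equations of (6) form a linear system of fixed size. By Lemma 1, its coefficients converge as $N\to\infty$ and $\epsilon\to0^+$. If $P$ is injective on $H_M$, the limit matrix is invertible, since $K^{\nu_M}:L^2(\nu_M)\to H_M$ is a bijection. The inner limit in the theorem is then $\|v_M-g\|_{\mathcal H}$.

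Let $O_j$ be the set of $p$ such that, for some $M>j$, $P$ is injective on $H_M$ and $\|v_M-g\|_{\mathcal H}>j$. This set is open. By Baire's theorem and Lemma 3, it suffices to show that it meets every nonempty open set $U$.

Take $E$ from Lemma 3 with $\beta=\mu_X$, and let $L:\mathcal H\to E$ be the orthogonal projection in $L^2(\mu_X)$. The points $x_m$ are dense in $X$. So the increasing spaces $H_M$ have dense union in $\mathcal H$, and their dimensions tend to infinity. Fix $M>j$ with $L(H_M)=L(\mathcal H)$ and $\dim H_M>\dim E$. The set $\{v\in H_M:Lv=Lg\}$ contains a line, so it contains some $v$ with $\|v-g\|_{\mathcal H}>j$.

Let $F$ be the orthogonal complement of $v-g$ in $W=E+H_M+\mathbb Rg$, for the inner product of $L^2(\mu_X)$. Then $F\supseteq E$, so $F=V(p)$ for some $p\in U$. By (13), the null space of $P$ in $W$ is $\mathbb R(v-g)$. It meets $H_M$ only in $0$, because $g\notin H_M$. Hence $P$ is injective on $H_M$ and $v_M=v$, so $p\in O_j\cap U$. ∎
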